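# Efficient estimation of large Gaussian dynamic factor models with weak factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stationary Gaussian factor models, possibly augmented by observed variables, in which the strength of the factors stays bounded while the dimensions $n$ and $T$ grow proportionally. The principal components estimator is then inconsistent, and we show that maximum likelihood can be inconsistent even for the parameters of a single factor. For a known number of factors and an identified parametric law of motion, we find the asymptotic efficiency bound for these parameters. The maximizer of an adjusted Kalman filter likelihood attains the bound at the rate $\sqrt T$. A minimal strength is required only of groups of factors that are independent of the other factors and of the observed variables. When the idiosyncratic covariance matrix is known, the results hold for any positive finite limit of $n/T$. When the limit is below one, we also find the bound for a completely unknown covariance matrix, under corresponding identification and strength conditions, and attain it by a randomized version of the estimator.

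## 1 Introduction

Macroeconomists often extract factors from a large panel in order to learn how the factors evolve and how they interact with a few observed variables. The factor-augmented vector autoregression of Bernanke et al. (2005) is the leading example. Standard inference treats estimated factors as observed, which is justified when the factors are strong (Bai and Ng, 2006).

Onatski (2012) introduced an asymptotics in which the explanatory power of the factors remains comparable to that of the noise. He showed that the principal components (PC) estimator is then inconsistent and may be orthogonal to the truth. His second order results require uncorrelated noise, and he left open whether likelihood methods based on the Kalman filter can do better than PC. Behind this lies a broader question: how accurately can the law of motion of weak factors be estimated by any method? This paper gives an exact answer for Gaussian models.

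We observe an $n\times T$ matrix $X$ and a $T\times r$ matrix $Z$, with $r\ge0$, where

$$X=LF'+A\varepsilon,\qquad L'(AA')^{-1}L=I_k. \tag{1}$$

The rows of $(Z,F)$ form a stationary Gaussian process whose spectral density $f_\theta$ does not depend on $n$. The entries of $\varepsilon$ are i.i.d. $N(0,1)$ and independent of $(Z,F)$. The number $k$ is known and $n/T\to c$. The parameter of interest is $\theta$, and the loadings $L$ are incidental parameters.

Under the identification and strength conditions stated below, our results are as follows.

First, let $A$ be known. After $L$ is eliminated by invariance, the model is locally asymptotically normal, and we compute its Fisher information. The resulting bound is attained by the global maximizer of the Gaussian likelihood with an adjusted determinant term (Theorems 1 and 2). With one factor and no observed variables, the strength condition is sharp, apart from the boundary case (Proposition 2).

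Second, let $A$ be an arbitrary unknown invertible matrix, and let $n/T=c+O(T^{-1/2})$ with $c<1$. The number of incidental parameters is now proportional to the number $nT$ of observations. We show that they cost exactly as much information as not knowing the noise covariance on the $k$-dimensional span of the loadings, at a least favorable value of that covariance. We construct an estimator which attains this bound and whose distribution does not depend on $(L,A)$ (Theorem 3).

Third, common autoregressive dynamics of the noise can be estimated at no asymptotic cost. For any $c$, the same is true of unit-specific variances if the loadings are spread out (Theorem 4).

The closest earlier result is that of Dharmawansa et al. (2014). They prove local asymptotic normality for one static spike above the phase transition, given a separate sample of pure noise, and leave several spikes open. Onatski et al. (2013) study a spike below the transition. Eliminating incidental parameters by invariance follows Moreira (2009). The likelihood theory of Doz et al. (2012) concerns strong factors, and the distribution theory of Bai and Ng (2023) and Fan et al. (2024) requires diverging strength.

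At the first order, Hong et al. (2023) find optimal weights for PC with heteroskedastic observations. Our equation (5) is the frequency domain counterpart of their formula. Lyu and Yuan (2025) study temporal weighting, and Miolane (2017) derives related fixed point equations for Bayes risks.

Our adjustment is of the type introduced by Thouless et al. (1977) and used for estimating posterior means by Fan et al. (2021). Lee and Deb (2026) estimate priors in regression from a mean-field approximation. The efficiency bound needs an approximation of log likelihood ratios with error $o_p(1)$, rather than $o_p(T)$, and supplying it is our main technical step.

Section 2 defines the estimator and gives its probability limits. Section 3 derives the efficiency bound. Section 4 treats unknown idiosyncratic correlation, and Section 5 concludes. The Technical Appendix contains the proofs.

## 2 First order asymptotics

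In this section and the next, $A$ is known, so we set $A=I_n$. Let $m=n-k$, and let $(L,L_\perp)$ be an orthogonal matrix.

The symbol $\int$ denotes the average over $\omega\in[-\pi,\pi]$, and standard white noise has spectral density $I$. For a $k\times k$ matrix $B$, put
$$B^+=\operatorname{diag}(I_r,B),\qquad B^0=\operatorname{diag}(0_r,B).$$
We write $[\,\cdot\,]_k$ for the lower right $k\times k$ block, $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm.

**Assumption 1:**
*i) $n/T\to c\in(0,\infty)$, while $k$ and $r$ are fixed.*

*ii) The rows of $Y=(Z,X'L)$ are consecutive values of a zero mean stationary Gaussian process with spectral density $H_\theta$. The matrix $E=L_\perp'X$ has i.i.d. $N(0,1)$ entries and is independent of $Y$.*

*iii) For $\theta$ in a neighborhood of a compact set $\Theta$ in a Euclidean space, $H_\theta(\omega)$ is positive definite. It and all its $\theta$-derivatives are continuous in $(\theta,\omega)$. The true value $\theta_0$ is interior to $\Theta$.*

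In model (1), $H_\theta=f_\theta+I_k^0$. We allow a general $H_\theta$ because Section 4 needs it. Put $S_\theta=H_\theta-I$, and write $H$ and $S$ for the values at $\theta_0$. Let $\dot H_h$ be the derivative of $H_\theta$ at $\theta_0$ in the direction $h$.

**Assumption 2:**
*i) If $\Omega$ is orthogonal and $\Omega^{+\prime}H\Omega^+=H_\theta$ for some $\theta\in\Theta$, then $\theta=\theta_0$ and $\Omega^+$ commutes with every member of the family.*

*ii) If $\dot H_h+HK^0-K^0H\equiv0$ with $K$ skew-symmetric, then $h=0$ and $K=0$.*

This says that the parametrization fixes the rotation of the factors, globally and to first order. The matrices $\Omega$ in part i) form a group $\mathcal G$, which is finite by part ii). Typically it consists of sign changes.

Call a nonzero subspace $\mathcal K\subset\mathbb R^k$ *isolated* if the complex span of $0\oplus\mathcal K$ is invariant under every $H(\omega)$. The factors in $\mathcal K$ are then independent of $Z$ and of the remaining factors at all leads and lags. Define
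$$\chi(\mathcal K)=\max\Big\{c^{-1}\!\int\operatorname{tr}\big((S\delta^0)^2\big):\ \delta\succeq0,\ |\delta|=1,\ \operatorname{range}\delta\subset\mathcal K\Big\}.$$

**Assumption 3:** *$\chi(\mathcal K)>1$ for every isolated subspace $\mathcal K$.*

For $k=1$ and $r=0$, this reads $\int S^2>c$. In a factor-augmented model with no isolated subspace, it holds however weak the factors are.

Let $\mathbf H_\theta$ be the covariance operator of $Y$, acting on $T\times(r+k)$ matrices. Small symmetric matrices act on this space by right multiplication. For an $n\times k$ matrix $V$, put $y_V=(Z,X'V)$ and
$$M_\theta(V)=T^{-1}\langle y_V,(I-\mathbf H_\theta^{-1})y_V\rangle .$$
Up to a term free of parameters, the log likelihood at $(\theta,L=V)$ is
$$\tfrac T2M_\theta(V)-\tfrac12\log\det\mathbf H_\theta,\qquad V'V=I_k. \tag{2}$$

We instead let $(\hat\theta,\hat V)$ maximize, over $\theta\in\Theta$ and $V'V\prec I_k$, the *adjusted likelihood*
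$$\ell(\theta,V)=M_\theta(V)+p_T(\theta,V'V), \tag{3}$$
$$p_T(\theta,P)=\tfrac mT\log\det(I_k-P)-\tfrac1T\log\det\big(I+P^+(\mathbf H_\theta-I)\big).$$
For $P\succ0$, the last determinant equals $(\det P)^T\det(\mathbf H_\theta+(P^{-1}-I)^0)$. In a state space model, $\ell$ can therefore be evaluated by two runs of the Kalman filter.

The limit of $\hat V$ is described by the equation
$$\Big[\int S\,\Upsilon\,S\Big]_k=c\,Q(I-Q)^{-1},\qquad \Upsilon=\big((Q^+)^{-1}+S\big)^{-1}. \tag{4}$$

**Theorem 1:** *Under Assumptions 1–3, equation (4) has a unique solution with $0\prec Q\prec I$. For any sequence of loadings:*

*i) $\hat\theta\xrightarrow{p}\theta_0$;*

*ii) $\hat V'\hat V\xrightarrow{p}Q$ and $\min_{\Omega\in\mathcal G}|L'\hat V-Q\Omega|\xrightarrow{p}0$.*

Thus the squared cosines of the angles between the true and estimated loading spaces converge to the eigenvalues of $Q$.

As an illustration, take $k=1$ and $r=0$ in (1), so that $S$ is the spectral density of the factor. Then $Q=q$ solves
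$$\int\frac{S^2}{1+qS}=\frac c{1-q}. \tag{5}$$
The limit for PC solves the same equation with $S$ replaced by the variance $d=\int S$, and is zero if $d\le\sqrt c$ (Onatski, 2012). By Jensen's inequality, $q$ is strictly larger unless the factor is white noise.

For an AR(1) factor with coefficient $\rho$, Assumption 3 becomes $d^2>c(1-\rho^2)/(1+\rho^2)$. With $c=2$ and $\rho=0.9$, the threshold for $d$ falls from $1.41$ to $0.46$. At $d=1$ we get $q\approx0.22$, while the PC estimate is asymptotically orthogonal to the truth.

The adjustment cannot be omitted.

**Proposition 1:** *Let Assumptions 1–3 hold with $k=1$, $r=0$ and $S\ge0$. Suppose that*
$$\int\frac{S\,\dot H_h}{(1+S)(1+qS)}\neq0$$
*for some $h$, as is the case when the scale of $S$ is a free parameter. Then, with probability tending to one, the maximum likelihood estimator of $\theta$ lies outside a fixed neighborhood of $\theta_0$.*

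## 3 Second order asymptotics

For a Hermitian function $\dot H$ of $\omega$ and a real $k\times k$ matrix $K$, let
$$\mathcal B(\dot H,K)=\int\operatorname{tr}\Big(\big\{\Upsilon(\dot H+K^{0\prime}S+SK^0)\big\}^2\Big)-c\operatorname{tr}\Big(\big\{Q(I-Q)^{-1}(K+K')\big\}^2\Big),$$
$$\mathcal I[\dot H]=\tfrac12\ \min_{K_1\text{ skew}}\ \ \max_{K_2:\ K_2Q\text{ symmetric}}\ \mathcal B(\dot H,K_1+K_2). \tag{6}$$
The saddle point solves a nonsingular system of $k^2$ linear equations. Define the matrix $\mathcal I$ by $h'\mathcal Ih=\mathcal I[\dot H_h]$.

Let $\mathcal L_T(\theta)$ be the likelihood averaged over uniformly distributed $L$. It is the likelihood of $(Z,X'X)$, the maximal invariant under cross-sectional rotations. Write $\theta_h=\theta_0+h/\sqrt T$.

**Theorem 2:** *Under Assumptions 1–3, $\mathcal I$ is positive definite, and:*

*i) Under $\theta_0$, there are statistics $\Delta_T\xrightarrow{d}N(0,\mathcal I)$ such that, for each $h$,*
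$$\log\frac{\mathcal L_T(\theta_h)}{\mathcal L_T(\theta_0)}=h'\Delta_T-\tfrac12h'\mathcal Ih+o_p(1).$$

*ii) Under $\theta_h$ and any sequence of loadings, $\sqrt T(\hat\theta-\theta_h)\xrightarrow{d}N(0,\mathcal I^{-1})$.*

*iii) Let $\tilde\theta$ be any estimator, possibly randomized, and let $w\ge0$ have closed, convex, symmetric sublevel sets. Then*
$$\lim_{C\to\infty}\liminf_{T\to\infty}\ \sup_{|h|\le C,\ L}\mathrm E_{\theta_h,L}\,w\big(\sqrt T(\tilde\theta-\theta_h)\big)\ \ge\ \mathrm E\,w\big(N(0,\mathcal I^{-1})\big).$$

For $k=1$ and $r=0$, formula (6) becomes
$$\mathcal I[\dot H]=\frac{q^2}2\left\{\int\frac{\dot H^2}{(1+qS)^2}+\frac{\big(\int S\dot H(1+qS)^{-2}\big)^2}{c(1-q)^{-2}-\int S^2(1+qS)^{-2}}\right\}.$$
The first term is the information in a single series equal to the factor plus white noise of variance $1/q$. The second term vanishes as $c\to0$. In that limit $q\to1$, and we recover the classical Whittle information $\frac12\int\dot H^2/H^2$.

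For a white noise factor with variance $d$, the bound is $2(1+d)^2/(1-c/d^2)$. This is the variance obtained by inverting the limit of the largest sample eigenvalue, using the central limit theorems of Paul (2007) and Onatski (2012).

Below the threshold, the rate $\sqrt T$ is lost.

**Proposition 2:** *Let Assumption 1 hold with $r=0$ and $\chi(\mathbb R^k)<1$. Then $\mathcal L_T(\theta_h)/\mathcal L_T(\theta_0)\xrightarrow{p}1$ for every $h$. Hence no estimator is $\sqrt T$-consistent uniformly in $L$ and in $\theta$ near $\theta_0$.*

## 4 Correlated idiosyncratic terms

We return to model (1), with $A$ unknown and restricted only to be invertible. The scale of the latent block of $H_\theta=f_\theta+I_k^0$ is now confounded with $A$. For $c<1$, we normalize it by
$$\bar H_\theta=a_\theta^+H_\theta a_\theta^+,\qquad a_\theta=\sqrt{1-c}\,\Big[\int H_\theta\Big]_k^{-1/2}.$$
Consider the enlarged family $a^+\bar H_\theta a^+$, where $a$ ranges over a compact neighborhood of $I_k$ in the positive definite matrices.

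Draw a Wishart matrix $\mathcal W\sim W_n(T-k,I_n)$ independently of the data, and put
$$X^*=\mathcal W^{1/2}(XX')^{-1/2}X .$$
This replaces the sample covariance matrix by an artificial one. Let $\theta^*$ be the $\theta$-component of the maximizer of (3) for the data $(Z,X^*)$ and the enlarged family.

Let $\bar{\mathcal I}[\cdot]$ be formula (6) computed for $\bar H=\bar H_{\theta_0}$, and define
$$h'\mathcal I_*h=\min_{b=b'}\ \bar{\mathcal I}\big[\dot{\bar H}_h+b^0\bar H+\bar Hb^0\big].$$

**Theorem 3:** *Let (1) hold with $n/T=c+O(T^{-1/2})$ and $0<c<1$. Suppose that $H_\theta$ satisfies Assumption 1 iii), and that $\bar H_\theta$ satisfies Assumptions 2 and 3 with $\mathcal G\subset\{\pm I_k\}$. Then $\mathcal I_*$ is positive definite, and:*

*i) The distribution of $\theta^*$ does not depend on $(L,A)$. Under $\theta_h$, $\sqrt T(\theta^*-\theta_h)\xrightarrow{d}N(0,\mathcal I_*^{-1})$.*

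*ii) The bound of Theorem 2 iii) holds with $\mathcal I_*$ in place of $\mathcal I$ when the supremum also runs over $A$. It suffices to use matrices $A$ with bounded condition numbers that differ from $I_n$ only on the span of the loadings.*

For $k=1$ and $r=0$, Assumption 3 for $\bar H$ reads
$$(1-c)\int H^2>\Big(\int H\Big)^2 .$$
If the opposite strict inequality holds, Proposition 2 applied to $\bar H_\theta$ rules out uniform $\sqrt T$-consistency. For an AR(1) factor with $\rho=0.9$ and $c=1/2$, the threshold for $d$ is about $0.52$. This is below the threshold $0.71$ that PC faces with uncorrelated noise.

The restriction $c<1$ is also necessary when $r=0$. Shrinking $X$ along the loadings keeps us in model (1) and replaces $H_\theta$ by $\tau H_\theta$. For small $\tau$ we have $\max_\omega\|\tau H-I\|<1$. If $c\ge1$, then $\chi(\mathbb R^k)<1$, and Proposition 2 applies.

Finally, we allow serial correlation. Let the columns of $X$ satisfy
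$$X_t=LF_t+e_t,\qquad e_t=\beta_1e_{t-1}+\dots+\beta_se_{t-s}+A\varepsilon_t,$$
with stationary $e_t$, scalar coefficients and known $s\ge0$. Applying the autoregressive filter and dropping $s$ periods gives model (1) with filtered factors. Denote the corresponding spectral density by $H_{\theta,\beta}$.

**Theorem 4:** *Suppose that $\hat\beta=\beta+o_p(T^{-1/2})$. Filter the data with $\hat\beta$ and use the family $H_{\theta,\hat\beta}$.*

*i) If the correctly filtered model satisfies the assumptions of Theorem 2, or of Theorem 3, then $\hat\theta$, or respectively $\theta^*$, keeps its limit distribution.*

*ii) Suppose the assumptions of Theorem 2 hold, except that $A$ is diagonal and unknown. Let the squared row norms of $A^{-1}L$ be uniformly $o(T^{-1/2})$. If each filtered series is rescaled to unit mean square, then $\hat\theta$ has the limit distribution in Theorem 2 ii).*

When $A$ has a bounded condition number, pooled least squares gives $\hat\beta-\beta=O_p(1/T)$. Indeed, its sums contain $nT$ terms, and both the factors and the sampling error contribute $O_p(T)$ to them.

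## 5 Conclusion

Under the conditions above, the law of motion of weak factors can be estimated at the parametric rate even though the estimated loadings remain inconsistent. We have found the smallest attainable asymptotic variance, both for known and for arbitrary unknown cross-sectional covariance of the noise. The analysis assumes Gaussianity and a known number of factors, and it excludes factors at the threshold and models in which only some isolated groups are above it. The criterion (3) is not concave, and we have not studied algorithms for maximizing it.

## Technical Appendix

Probabilities refer to $\theta_0$, and "w.h.p." means with probability tending to one.

The laws of $Y$ under $\theta_0$ and $\theta_h$ are mutually contiguous. Their covariance operators are well conditioned, have dimension $O(T)$, and differ by $O(T^{-1/2})$ in norm, so both chi-square divergences are bounded. Hence $o_p$ statements carry over to $\theta_h$.

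### A.1 Stable points

Put $W=I-H_\theta^{-1}$, and fix $\epsilon_0>0$ with $(1+\epsilon_0)W\prec I$ uniformly. For symmetric $P$ with $-\epsilon_0I\prec P\prec I$, write $\bar P=I-P$ and
$$D=S_\theta(I+P^+S_\theta)^{-1}=W(I-\bar P^0W)^{-1},\qquad p(P)=c\log\det\bar P-\int\log\det(I+P^+S_\theta),$$
$$\Lambda=-\nabla p=c\bar P^{-1}+\Big[\int D\Big]_k,\qquad \Pi(P)=\Big[\int (S_\theta-D)\Big]_k,\qquad \mathcal T\delta=c^{-1}\bar P\Big[\int D\delta^0D\Big]_k\bar P .$$

Call $P$, or the pair $(\theta,P)$, *stable* if $\mathcal T$ has spectral radius below one on symmetric matrices. This is the analogue of the condition of Plefka (1982). We use three facts.

- The map $\mathcal T$ preserves positive semidefiniteness. So $P$ is stable whenever $\delta\succ\mathcal T\delta$ for some $\delta\succeq0$.
- The map $\mathcal T$ is self-adjoint for the inner product $\operatorname{tr}(\bar P^{-1}\delta_1\bar P^{-1}\delta_2)$, in which $p''=-c(1-\mathcal T)$. So $p''\prec0$ at stable points.
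- Every $P$ close enough to $I$ is stable.

At $\theta=\theta_0$, define
$$J(P)=p(P)+c\operatorname{tr}P+\int\operatorname{tr}P^+S,\qquad\text{so that}\qquad\nabla J=\Pi(P)-cP\bar P^{-1}.$$

**Lemma 1:** *i) For any continuous positive definite $H_\theta$, if $0\prec P\prec I$ and $\Pi(P)\preceq cP\bar P^{-1}$, then $P$ is stable.*

*ii) Equation (4) has a unique solution $0\prec Q\prec I$. It is stable, commutes with $\mathcal G$, and is the unique maximizer of $J$ on $0\preceq P\prec I$.*

*Proof.* i) Let $\Upsilon_P=(H_\theta+(P^{-1}-I)^0)^{-1}$. Then $S_\theta-D=S_\theta\Upsilon_PS_\theta$ and $D=S_\theta\Upsilon_P(P^+)^{-1}$. For $\delta=P\bar P$ and some $\epsilon>0$,
$$D\delta^0D=S_\theta\Upsilon_P(P^{-1}-I)^0\Upsilon_PS_\theta\preceq(1-\epsilon)S_\theta\Upsilon_PS_\theta .$$
Hence $\mathcal T\delta\preceq(1-\epsilon)\delta$.

ii) Since $J\to-\infty$ as $\det\bar P\to0$, there is a maximizer $P$, and $\nabla J(P)\preceq0$. With $B=(P^+)^{1/2}$, we have $S-D=SB(I+BSB)^{-1}BS\succeq0$. For $v\in\mathcal K=\ker P$, the inequality $v'\nabla Jv\le0$ therefore forces $BS(\omega)(0',v')'=0$ for all $\omega$.

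Thus $\mathcal K$ is isolated if it is nonzero. In that case, for $\delta\succeq0$ with range in $\mathcal K$,
$$J(P+t\delta)-J(P)=\tfrac{t^2}2\Big(\int\operatorname{tr}\big((S\delta^0)^2\big)-c|\delta|^2\Big)+O(t^3),$$
which contradicts Assumption 3. So every maximizer is positive definite and solves (4).

In terms of $x=Q(I-Q)^{-1}$, equation (4) reads $x=\Phi(x)$, where
$$\Phi(x)=c^{-1}\Big[\int S(H+(x^{-1})^0)^{-1}S\Big]_k.$$
The map $\Phi$ is monotone. Since $H\succ0$, for each $\lambda\in(0,1)$ there is $\epsilon>0$ with $\Phi(\lambda x)\succeq(1+\epsilon)\lambda\Phi(x)$. For two positive definite solutions, the largest $\lambda$ with $x_1\succeq\lambda x_2$ therefore cannot be below one. By symmetry, $x_1=x_2$. Uniqueness gives commutation with $\mathcal G$, and part i) gives stability. ∎

Assumption 3 is used only to show that the maximizers of $J$ are nonsingular. This conclusion persists under small uniform perturbations of $H$.

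### A.2 A random matrix lemma

Let $c_T=m/T$, $\mathbf W=I-\mathbf H_\theta^{-1}$ and $\mathbf D=\mathbf W(I-\bar P^0\mathbf W)^{-1}$. Write $\operatorname{tr}_T$ and $\operatorname{tr}_m$ for partial traces over the long index. Then
$$\Lambda_T:=-\nabla_Pp_T=c_T\bar P^{-1}+T^{-1}[\operatorname{tr}_T\mathbf D]_k .$$

We use Szegő's theorem in the following form. The normalized trace of a product of block Toeplitz matrices with continuous symbols converges to the integrated trace of the product of the symbols. Polynomial approximation extends this to uniformly bounded inverses and to logarithms. Hence $p_T\to p$ and $\Lambda_T\to\Lambda$.

Write $V=LR+L_\perp U$ and $\mathcal EU=(0,E'U)/\sqrt T$, so that $y_V=YR^++\sqrt T\mathcal EU$. Let $N=\Lambda_T-\mathcal E^*\mathbf W\mathcal E$. When $N\succ0$, define
$$\varphi_T(\theta,R,P)=\max_{V:\,L'V=R}\{M_\theta(V)-\operatorname{tr}\Lambda_TV'V\},$$
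and denote the maximizer by $V_R=LR+L_\perp U_R$. Put
$$\Psi_T=\varphi_T+\operatorname{tr}\Lambda_TP+p_T,$$
$$\zeta_T=\log\det N-T\operatorname{tr}\Lambda_T\bar P+Tp_T+\log\det\mathbf H_\theta-mk(\log c_T-1).$$
By the envelope theorem,
$$\nabla_P\Psi_T=-p_T''\,(P-V_R'V_R). \tag{7}$$
The limits will be
$$\varphi=\int\operatorname{tr}(DR^{+\prime}HR^+)-\operatorname{tr}\Lambda R'R,\qquad\Psi=\varphi+\operatorname{tr}\Lambda P+p.$$

**Lemma 2:** *The following hold uniformly on compact sets of stable pairs $(\theta,P)$ and on bounded sets of $R$.*

*i) W.h.p., the spectrum of $N$ lies in a fixed compact subset of $(0,\infty)$.*

*ii) $\operatorname{tr}_mN^{-1}=T\bar P+O_p(\log T)$ and $\nabla\zeta_T=O_p(\log T)$.*

*iii) $\varphi_T\to\varphi$, $\Psi_T\to\Psi$ and $\zeta_T/T\to0$ in probability, together with their derivatives.*

*Proof.* We use Theorems 2.1 and 2.8 of Bandeira et al. (2023) in the following form. Let $\mathbf L=A_0+\sum g_iA_i$ be symmetric of dimension $O(T)$, with i.i.d. standard normal $g_i$. Suppose that $\|\sum_{i\ge1} A_i^2\|=O(1)$, and that the $A_i$, $i\ge1$, are mutually orthogonal with $|A_i|^2=O(1/T)$. Let $\mathbf L_{\rm free}=A_0\otimes1+\sum A_i\otimes s_i$, where the $s_i$ are free semicircular with trace $\tau$. Then, with probability at least $1-e^{-\log^2T}$, the spectrum of $\mathbf L$ lies within $o(1)$ of that of $\mathbf L_{\rm free}$. Moreover,
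$$\|\mathrm E(z-\mathbf L)^{-1}-(\mathrm{id}\otimes\tau)(z-\mathbf L_{\rm free})^{-1}\|\le CT^{-1}|\operatorname{Im}z|^{-5}. \tag{8}$$

*Linearization.* Set
$$\mathbf L=\begin{pmatrix}\Lambda_T&-\mathcal E^*&0\\-\mathcal E&0&I\\0&I&-\mathbf W\end{pmatrix},\qquad \mathbf G^{-1}=\begin{pmatrix}c_T\bar P^{-1}&0&0\\0&-\bar P^0&I\\0&I&-\mathbf W\end{pmatrix}.$$
The diagonal blocks of $\mathbf G$ are $\bar P/c_T$, $\mathbf D$ and $\bar P^0(I-\mathbf W\bar P^0)^{-1}$. The Schur complement of the last two blocks of $\mathbf L$ is $N$, and $|\det\mathbf L|=|\det N|$.

Let $-\mathbf E=-\sum g_iA_i$ be the random part of $\mathbf L$, and let $\eta(\cdot)=\sum A_i\cdot A_i$. For $t\in[0,1]$, put
$$\mathbf L_t=\mathbf G^{-1}+t^2\eta(\mathbf G)-t\mathbf E.$$
Since $\eta(\mathbf G)=T^{-1}[\operatorname{tr}_T\mathbf D]_k\oplus\bar P^0\oplus0$, we have $\mathbf L_1=\mathbf L$.

*The free model.* As in Lehner (1999), write $s_i=l_i+l_i^*$ with creation operators satisfying $l_i^*l_j=\delta_{ij}$. With $\Xi=\sum A_i\otimes l_i$,
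$$\mathbf L_{t,\rm free}=(I-t\Xi^*\mathbf G)\,\mathbf G^{-1}(I-t\mathbf G\Xi).$$
We have $\|(\mathbf G\Xi)^j\|^2=\|\phi^j(I)\|$, where $\phi(\cdot)=\eta(\mathbf G\cdot\mathbf G)$. The matrix $\phi(I)$ has the form $x\oplus y^0\oplus0$ with $k\times k$ matrices $x,y$. On such matrices, $\phi$ acts by
$$(x,y)\mapsto\big(T^{-1}[\operatorname{tr}_T\mathbf Dy^0\mathbf D]_k,\ c_T^{-1}\bar Px\bar P\big).$$
The action of $\phi^2$ on $y$ converges to $\mathcal T$. By stability, $\|(\mathbf G\Xi)^j\|$ decays geometrically, uniformly for large $T$. So $\mathbf L_{t,\rm free}$ has a uniformly bounded inverse. Since $\Xi^*$ annihilates the vacuum, $(\mathrm{id}\otimes\tau)\mathbf L_{t,\rm free}^{-1}=\mathbf G$.

*Part i).* Apply the spectral inclusion on a net of polynomial size in $(\theta,P,t)$. W.h.p., all $\mathbf L_t$ and their inverses are then uniformly bounded, so $\mathbf L_1$ has the inertia of $\mathbf L_0=\mathbf G^{-1}$.

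The lower $2\times2$ blocks of $\mathbf L$ and $\mathbf G^{-1}$ also have equal inertia, because $I-u\bar P^0\mathbf W$ is invertible for $u\in[0,1]$. Therefore $N$ has the inertia of $c_T\bar P^{-1}$, that is, $N\succ0$. Finally, $N^{-1}$ is a block of $\mathbf L^{-1}$ and so is bounded.

*Part ii).* Let $f$ be smooth and compactly supported, with $f(x)=1/x$ near the spectra just described. The Helffer–Sjöstrand formula and (8) give $\|\mathrm Ef(\mathbf L_t)-\mathbf G\|=O(1/T)$.

For deterministic $\mathbf B$ of bounded norm, $\operatorname{tr}\mathbf Bf(\mathbf L_t)$ is an $O(1)$-Lipschitz function of $E$. Gaussian concentration and a union bound over the net give
$$\operatorname{tr}\mathbf B(\mathbf L_t^{-1}-\mathbf G)=O_p(\log T), \tag{9}$$
uniformly, for $\mathbf B$ depending smoothly on the parameters. This proves the first claim.

The nonrandom expression subtracted from $\log\det N$ in $\zeta_T$ equals
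$$T\operatorname{tr}\Lambda_T\bar P-m\log\det\bar P+\log\det(I-\mathbf W\bar P^0)+mk(\log c_T-1). \tag{10}$$
At fixed $(\Lambda_T,\mathbf W)$, it is stationary in $\bar P$. Its differential is therefore $\operatorname{tr}\mathbf G\,d\mathbf L$. The differential of $\log\det N$ is $\operatorname{tr}\mathbf L^{-1}d\mathbf L$, so (9) gives the second claim.

*Part iii).* Substitute $t\mathbf E=\mathbf G^{-1}+t^2\eta(\mathbf G)-\mathbf L_t$ and use (9) to obtain
$$\partial_t\log|\det\mathbf L_t|=t\operatorname{tr}\mathbf G\eta(\mathbf G)+t^{-1}O_p(\log T).$$
This derivative is also $O_p(T)$ uniformly in $t$. Integration gives
$$\log\det N=-\log|\det\mathbf G|+\tfrac12\operatorname{tr}\mathbf G\eta(\mathbf G)+o_p(T).$$
The first two terms add up to (10), so $\zeta_T=o_p(T)$.

Next,
$$\varphi_T=T^{-1}\langle YR^+,(\mathbf L^{-1})_{22}YR^+\rangle-\operatorname{tr}\Lambda_TR'R .$$
For a unit vector $y$, the form $\langle y,f(\mathbf L)y\rangle$ is $O(T^{-1/2})$-Lipschitz in $E$. Conditioning on $Y$, we may thus replace $(\mathbf L^{-1})_{22}$ by $\mathbf D$. The resulting Gaussian quadratic form has variance $O(1/T)$, and its mean converges by Szegő's theorem. This gives pointwise convergence.

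By part i), the derivatives of each fixed order are bounded w.h.p. Pointwise convergence therefore implies uniform convergence with derivatives. ∎

The statements about $N$ and $\zeta_T$ do not involve the true $H$. They apply to any continuous positive definite spectral density in place of $H_\theta$.

Now let $P_0$ and $P$ be stable for such a density. The function $\log\det N$ is concave in $\Lambda_T$. Apply its tangent inequality at $\Lambda_T(P_0)$, divide by $T$, and use Lemma 2. This gives
$$p(P_0)\le p(P)+\operatorname{tr}\Lambda(P)(P-P_0). \tag{11}$$

### A.3 The limit criterion

Define
$$\alpha(R,P_0,P)=\varphi+\operatorname{tr}\Lambda P_0=c\operatorname{tr}\bar P^{-1}(P_0-R'R)+\int\operatorname{tr}D(P_0^++R^{+\prime}SR^+),$$
so that $\Psi=\alpha(R,P,P)+p(P)$. For positive definite $x,y$, let
$$\psi(x|y)=\operatorname{tr}(y^{-1}x-I)-\log\det(y^{-1}x).$$
It is nonnegative and vanishes only at $x=y$.

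Suppose that $P=BB'$ and $R=CB'$, with $\|B\|,\|C\|<1$. Then
$$B^{+\prime}DB^+=I-(I+B^{+\prime}S_\theta B^+)^{-1},\qquad B'\bar P^{-1}B=(I-B'B)^{-1}-I.$$
Substitution yields the identity
$$\Psi=J(CC')-\int\psi\big(I+C^{+\prime}SC^+\,\big|\,I+B^{+\prime}S_\theta B^+\big)+c\,\psi\big(I-C'C\,\big|\,I-B'B\big). \tag{12}$$

**Lemma 3:** *The point $(\theta,R,P)=(\theta_0,Q,Q)$ is a critical point of $\Psi$ with value $J(Q)$. There, the Hessian in $P$ is positive definite. After $P$ is eliminated, the Hessian in $R$ is negative definite. After both are eliminated, the Hessian in $\theta$ is $-2\mathcal I\prec0$.*

*Proof.* Use local coordinates $(\nu,K)$ given by $C=\nu^{1/2}$ and $B=(I+K)\nu^{1/2}$. The inverse map is $\nu=RP^{-1}R'$ and $I+K=PR^{-1}$. With $h=\theta-\theta_0$, identity (12) gives, up to third order terms,
$$\Psi=J(Q)+\tfrac12J''[\nu-Q]-\tfrac12\mathcal B(\dot H_h,K).$$
Here $J''=p''(Q)\prec0$.

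View $\Psi$ as a function of $\Lambda$. The term $\varphi$ is convex, being a limit of maxima of affine functions. The term $\operatorname{tr}\Lambda P+p$ has Hessian $(-p'')^{-1}\succ0$. So the Hessian in $P$ is positive definite.

The directions that keep $R$ fixed are those with $KQ$ symmetric and $\nu-Q=-KQ$. Hence $\mathcal B(0,\cdot)$ is negative definite on $\{K:KQ\text{ symmetric}\}$. By Assumption 2 ii), it is positive definite on the complementary space of skew matrices.

The Hessian in $(R,P)$ is thus negative definite on the $k^2$-dimensional space where $K$ is skew and $\nu$ is arbitrary. Counting signs proves the claim about $R$.

The critical value of $\mathcal B(\dot H_h,\cdot)$ is the saddle value $2h'\mathcal Ih$. Taking $K_2=0$ in (6) and using Assumption 2 ii) shows that it is positive for $h\ne0$. ∎

**Lemma 4:** *Let the infima below run over stable $P\succeq0$.*

*i) If $\|R\|\le1$, then $\inf_P\Psi<J(Q)$ unless $\theta=\theta_0$ and $R\in Q\mathcal G$.*

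*ii) If $R'R\preceq P_0\prec I$, then $\inf_P\alpha(R,P_0,P)+p(P_0)<J(Q)$ unless $\theta=\theta_0$, $R\in Q\mathcal G$ and $P_0=Q$.*

*Proof.* i) Suppose first that $R'Rv=v$ for a unit vector $v$. Take $\bar P=\epsilon vv'+\epsilon_1(I-vv')$ with $\epsilon_1$ small and fixed. This point is stable, and $\Psi\to-\infty$ as $\epsilon\to0$.

Now let $\|R\|<1$. Then $\Psi\to+\infty$ as $\det\bar P\to0$, so $\Psi+\epsilon\operatorname{tr}\bar P$ has a minimizer on $R'R\preceq P\prec I$. At the minimizer, with $\delta=P-R'R$,
$$\epsilon I\preceq\nabla_P\Psi=c\bar P^{-1}\delta\bar P^{-1}-\Big[\int D(\delta^0+R^{+\prime}HR^+)D\Big]_k .$$
Thus $\delta\succ\mathcal T\delta$, and the minimizer is stable.

Let $\epsilon\to0$ and compare with $P=(R'R)^{1/2}$, a matrix version of the choice made by El Alaoui and Krzakala (2018). Write $R=\Omega B^2$ with $\Omega$ orthogonal and $B\succeq0$. Taking $C=\Omega B$ in (12) gives
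$$\inf_P\Psi\le J\big((RR')^{1/2}\big)-\int\psi\big(I+B^+\Omega^{+\prime}S\Omega^+B^+\,\big|\,I+B^+S_\theta B^+\big). \tag{13}$$
The right side is at most $J(Q)$. Equality requires $R=Q\Omega$ and $\Omega^{+\prime}H\Omega^+=H_\theta$, so Assumption 2 i) completes the proof. Note that (13) holds for any continuous positive definite density in place of $H_\theta$.

ii) If $P_0$ is stable, then (11) gives
$$\alpha(R,P_0,P)+p(P_0)\le\Psi(\theta,R,P). \tag{14}$$
We reduce the general case to this one by changing the fitted density.

Let $P_0\succ0$. For $P_0\prec\Gamma\preceq I$, define a spectral density $(I-\tilde W)^{-1}$ and new arguments by
$$\tilde W=(\Gamma^+)^{1/2}W(\Gamma^+)^{1/2},\qquad\tilde R=R\Gamma^{-1/2},$$
$$\tilde P_0=\Gamma^{-1/2}P_0\Gamma^{-1/2},\qquad I-\tilde P=\Gamma^{-1/2}\bar P\Gamma^{-1/2}.$$
Then $\tilde D=(\Gamma^+)^{1/2}D(\Gamma^+)^{1/2}$. Hence $\alpha$ is unchanged, and a stable $\tilde P\succeq0$ corresponds to a stable $P\succeq0$. The term $p(P_0)$ becomes
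$$g(\Gamma)=c\log\frac{\det(\Gamma-P_0)}{\det\Gamma}-\int\log\frac{\det(I-W(\Gamma-P_0)^0)}{\det(I-W\Gamma^+)},$$
with $g(I)=p(P_0)$.

Choose $\Gamma$ to maximize $g$. This is possible because $g\to-\infty$ as $\det(\Gamma-P_0)\to0$. Since $\Gamma$ can be decreased in any direction,
$$0\preceq\Gamma^{1/2}\,\nabla g\,\Gamma^{1/2}=c\tilde P_0(I-\tilde P_0)^{-1}-\tilde\Pi(\tilde P_0).$$
By Lemma 1 i), $\tilde P_0$ is stable for the new density. Applying (14) and (13) to that density, we get
$$\inf_P\alpha+p(P_0)\le J\big((\tilde R\tilde R')^{1/2}\big)-\{g(\Gamma)-g(I)\}\le J(Q). \tag{15}$$

If equality holds throughout, we may take $\Gamma=I$. Then (14) and part i) give $\theta=\theta_0$ and $R\in Q\mathcal G$. In that case $\alpha(R,P_0,Q)+p(P_0)=J(P_0)$, because $J-p$ is affine and $\nabla J(Q)=0$. So $P_0=Q$.

If $P_0$ is singular, then so is $R$. Replacing $P_0$ by $P_0+\epsilon I$ lowers the left side of (15) by at most $O(\epsilon)$, since $\Lambda$ is bounded below. Hence that side is at most the maximum of $J$ over singular matrices, which is less than $J(Q)$. ∎

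### A.4 Proof of Theorem 1

Take $V=V_R$ at $(\theta_0,Q,Q)$. By (7) and Lemmas 2 and 3, $V'V\to Q$ and $\ell(\theta_0,V)\to J(Q)$ in probability.

W.h.p., $M_\theta(V)$ is uniformly bounded on $V'V\prec I$. The term $\log\det(I-V'V)$ therefore lets us restrict attention to $V'V\preceq(1-\epsilon)I$. For any such $V$ and any stable $P$,
$$\ell(\theta,V)\le\varphi_T(\theta,L'V,P)+\operatorname{tr}\Lambda_TV'V+p_T(\theta,V'V).$$

Consider the compact set of triples $(\theta,R,P_0)$ with $R'R\preceq P_0\preceq(1-\epsilon)I$. Remove any open neighborhood of $\{\theta_0\}\times Q\mathcal G\times\{Q\}$. By Lemma 4 ii) and continuity, the remainder has a finite cover such that, on each piece, one stable $P$ gives $\alpha+p(P_0)\le J(Q)-2\epsilon'$ with $\epsilon'>0$.

By Lemma 2, w.h.p. $\ell\le J(Q)-\epsilon'$ whenever $(\theta,L'V,V'V)$ lies in the remainder. Together with Lemma 1, this proves the theorem. ∎

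### A.5 Proof of Theorem 2

*Step 1: the profile criterion.* Let $\ell_T(\theta)=\max_V\ell(\theta,V)$, and let $\theta$ be in a small fixed neighborhood of $\theta_0$. The criterion is invariant under $V\mapsto V\Omega$ for $\Omega\in\mathcal G$. By the separation in A.4, we may take a maximizer with $R=L'V$ and $P=V'V$ close to $Q$.

The first order condition is $\nabla M_\theta(V)=2V\Lambda_T(\theta,P)$. It implies $V=V_R$ and $\nabla_R\Psi_T=0$. By (7), also $\nabla_P\Psi_T=0$.

By Lemmas 2 and 3, w.h.p. these equations have a unique local solution $(R_\theta,P_\theta)$, which is smooth in $\theta$ with bounded derivatives. Thus $\ell_T(\theta)=\Psi_T(\theta,R_\theta,P_\theta)$, and $\nabla^2\ell_T\to-2\mathcal I$ in probability, uniformly on shrinking neighborhoods of $\theta_0$. With $\Delta_T=\frac12\sqrt T\nabla\ell_T(\theta_0)$,
$$\tfrac T2\{\ell_T(\theta_h)-\ell_T(\theta_0)\}=h'\Delta_T-\tfrac12h'\mathcal Ih+o_p(1), \tag{16}$$
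$$\sqrt T(\hat\theta-\theta_0)=(\mathcal I+o_p(1))^{-1}\Delta_T. \tag{17}$$

*Step 2: an exact formula for $\mathcal L_T$.* The uniform law on $\{V'V=I\}$ is proportional to $\delta_{\rm Dirac}(V'V-I)\,dR\,dU$. On that set,
$$M_\theta(V)=\operatorname{tr}\Lambda_T+\varphi_T-\langle U-U_R,N(U-U_R)\rangle .$$
Let $\pi_T$ be the density of $U'U$ when $U$ is Gaussian with mean $U_R$ and covariance $(TN)^{-1}$. Integrating the exponential of (2) over $U$ gives
$$\mathcal L_T(\theta)=C_T\int_{\|R\|\le1}\exp\big\{\tfrac12(T\Psi_T-\zeta_T)\big\}\,\pi_T(I-R'R)\,dR. \tag{18}$$
The constant $C_T$ does not depend on $\theta$. The integrand has the same value for every $P$ with $N\succ0$, so we may choose $P$ as a function of $(\theta,R)$.

*Step 3: a local limit theorem.* By Lemma 2 i), the characteristic function of $\sqrt TU'U$ at a symmetric matrix $x$ is bounded in modulus by $(1+\kappa|x|^2/T)^{-m/4}$, for some $\kappa>0$. For large $T$, these bounds are dominated by one integrable function.

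The cumulants of order three and higher vanish in the limit. The covariance is twice the Hessian of $\varphi_T-T^{-1}\log\det N$ in $\Lambda_T$. It is bounded below and converges by Lemma 2. Fourier inversion now gives two facts about $T^{-k(k+1)/4}\pi_T$.

- It is uniformly bounded.
- Suppose that $(\theta,R,P)$ converges to a point with a stable pair $(\theta,P)$, and that the argument of $\pi_T$ is $\mathrm EU'U+o(T^{-1/2})$. Then it converges to a positive constant depending only on the limit point.

*Step 4: Laplace's method.* Outside small balls around the points of $Q\mathcal G$, choose $P$ from a finite set supplied by Lemma 4 i) and compactness. At $\theta=\theta_h$, this region contributes at most $\exp\{T(J(Q)-\epsilon)/2\}$ to the integral in (18). The balls contribute equally by symmetry.

In the ball around $Q$, let $P$ be the local minimizer of $\Psi_T(\theta,R,\cdot)$. By (7), $P=R'R+U_R'U_R$. Hence Lemma 2 ii) gives
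$$\mathrm EU'U=U_R'U_R+T^{-1}\operatorname{tr}_mN^{-1}=I-R'R+O_p(T^{-1}\log T).$$
By Lemma 3, the minimized $\Psi_T$ is uniformly strictly concave in $R$. Its maximum is $\ell_T(\theta)$, attained at $R_\theta$.

Substitute $R=R_{\theta_h}+u/\sqrt T$. By Lemma 2 ii),
$$\zeta_T=\zeta_T(\theta_0,P_{\theta_0})+(1+|u|)\,O_p(T^{-1/2}\log T).$$
Step 3 and dominated convergence give
$$\mathcal L_T(\theta_h)=C_T'\exp\{T\ell_T(\theta_h)/2\}\,(1+o_p(1)),$$
where the random factor $C_T'$ does not depend on $h$. With (16), this is the expansion in part i).

*Step 5: conclusion.* Average the model over uniformly distributed $L$. This does not change the law of invariant statistics, and $\mathcal L_T$ is the likelihood of the averaged model.

By mutual contiguity and Le Cam's first lemma, $\Delta_T$ is tight. Moreover, any limit $\Delta$ satisfies $\mathrm E\exp(h'\Delta-\frac12h'\mathcal Ih)=1$ for all $h$. So $\Delta\sim N(0,\mathcal I)$, which completes part i).

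Part ii) follows from (17), Le Cam's third lemma and the invariance of $\hat\theta$.

For part iii), the supremum of the risk over $L$ is at least its average. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives the stated bound in any locally asymptotically normal model with information $\mathcal I$. Independent randomization does not alter the likelihood ratios. ∎

### A.6 Proofs of the propositions

*Proposition 1.* The maximum likelihood estimator maximizes $\lambda_T(\theta)-T^{-1}\log\det\mathbf H_\theta$, where $\lambda_T=\max_{|V|=1}M_\theta(V)$. If $N\succ0$ and $\varphi_T(\theta,1,P)=0$, then $\lambda_T=\Lambda_T(\theta,P)$.

The limit $\varphi(\theta,1,P)=\int DS-c/(1-P)$ vanishes at $(\theta_0,q)$ and has a negative $P$-derivative there. By Lemma 2 and the implicit function theorem, $\lambda_T$ converges near $\theta_0$, together with its gradient.

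At $R=1$, the condition $\nabla_P\Psi(\theta_0,q,q)=0$ reads $\partial_P\Lambda=-q\,\partial_P\varphi$. So the limiting derivative of $\lambda_T$ in the direction $h$ is
$$\partial_h\Lambda+q\,\partial_h\varphi=\int\frac{\dot H_h}{1+qS}.$$
Subtracting $\int\dot H_h/(1+S)$ leaves $1-q$ times the integral in the proposition, which is nonzero. Thus w.h.p. the profile likelihood has no stationary point near $\theta_0$. ∎

*Proposition 2.* The map $x\mapsto\int SxS$ on complex matrices is self-adjoint, preserves positivity and commutes with complex conjugation. By the Perron–Frobenius theorem, its norm is attained at a real positive semidefinite matrix, and so equals $c\chi(\mathbb R^k)<c$.

Hence $P=0$ is stable. Also, $\Psi_T(\theta_h,R,0)$ is a quadratic form in $R$ with the negative definite limit $\int\operatorname{tr}(SR'SR)-c|R|^2$.

Use (18) with $P=0$ and $R=u/\sqrt T$. Lemma 2 ii), Step 3 and dominated convergence show that the likelihood ratio tends to one. So the total variation distance between the averaged laws at $\theta_0$ and $\theta_h$ tends to zero. Since $h$ is arbitrary, uniform $\sqrt T$-consistency is impossible. ∎

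### A.7 Proofs of Theorems 3 and 4

**Lemma 5:** *Under Assumptions 1–3, there is $\epsilon>0$ such that the following holds w.h.p. On the ball $\|\tilde X-X\|\le\epsilon\sqrt T$, the estimator $\hat\theta$ computed from $(Z,\tilde X)$ is a function of $\tilde X/\sqrt T$ whose first two derivatives are bounded with respect to the operator norm. In the setting of Theorem 4, the same holds jointly in $\tilde X/\sqrt T$ and the value of $\beta$ used in $H_{\theta,\beta}$, for values near the true one.*

*Proof.* The perturbation changes $\ell$ by $O(\epsilon)$ uniformly. By A.4, the maximizers stay close to $(\theta_0,Q,Q)$, modulo $\mathcal G$.

It also changes $N$ by $O(\epsilon)$ in norm. So $\Psi_T$ remains well defined, with bounded derivatives in all its arguments, including $\tilde X/\sqrt T$ and $\beta$. As in Step 1, the maximizers solve $\nabla_{\theta,R,P}\Psi_T=0$. By Lemma 3, the Jacobian of this finite system is uniformly close to a fixed invertible matrix. The implicit function theorem completes the proof. ∎

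*Proof of Theorem 3.* We first check Assumption 2 for the enlarged family. Suppose that
$$a_1^+\bar H_\theta a_1^+=\Omega^{+\prime}a^+\bar Ha^+\Omega^+.$$
Integrating the latent block gives $a_1=\Omega'a\Omega$, and then $\bar H_\theta=\Omega^{+\prime}\bar H\Omega^+$. Hence $\theta=\theta_0$, $\Omega\in\mathcal G\subset\{\pm I\}$ and $a_1=a$. In Assumption 2 ii) at $a=I$, the same integration shows that the variation of $a$ is zero.

So Theorem 2 applies to the enlarged family at $(\theta_0,I)$. The $\theta$-block of its inverse information matrix is $\mathcal I_*^{-1}$.

For part ii), multiply data from (1) with $A=I_n$ on the left by $I_n+L(aa_\theta-I_k)L'$. The result again follows (1), with an $A$ of the stated kind. It satisfies Assumption 1 with spectral density $a^+\bar H_\theta a^+$. Theorem 2 iii) for the enlarged family gives the bound.

For part i), note that $\theta^*$ depends on $X^*$ only through $X^{*\prime}X^*$. Given the data, this matrix has the law of $O\mathcal WO'$, where $O$ is any $T\times n$ orthonormal basis of the row space of $X$. That space is the row space of $A^{-1}X$, so the law of $\theta^*$ does not depend on $(L,A)$. We therefore take $A=I_n$.

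Let $\bar Y=X'La_\theta$, where $\theta$ is the true value. Choose $O=(O_1,O_2)$ as follows. Put $O_1=\bar Y(\bar Y'\bar Y)^{-1/2}$, and let $O_2$ be the polar factor of $(I-O_1O_1')E'$. Given $(Z,\bar Y)$, the frame $O_2$ is uniformly distributed in the orthogonal complement of $\bar Y$, which has dimension $T-k$.

Partition $\mathcal W$ conformably. By Muirhead (1982, Theorem 3.2.10), the following three matrices are independent:

- $\mathcal W_{22}\sim W_m(T-k,I)$;
- the standard Gaussian matrix $\mathcal W_{22}^{-1/2}\mathcal W_{21}$;
- the Schur complement $\mathcal W_{11\cdot2}\sim W_k(T-n,I)$.

Consequently,
$$\tilde E=\mathcal W_{22}^{-1/2}\mathcal W_{21}O_1'+\mathcal W_{22}^{1/2}O_2'$$
is a standard Gaussian $m\times T$ matrix independent of $(Z,\bar Y)$. For a $k\times k$ matrix $b$, put $X(b)=(\bar Yb,\tilde E')'$. Direct multiplication gives
$$O\mathcal WO'=X(\hat b)'X(\hat b),\qquad\hat b=(\bar Y'\bar Y)^{-1/2}\mathcal W_{11\cdot2}^{1/2}=I+O_p(T^{-1/2}).$$

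Let $\theta^*(b)$ be the estimate computed from $(Z,X(b))$. The data $(Z,X(I))$ follow the enlarged model at $(\theta,I)$. By Theorem 2, $\theta^*(I)$ has the claimed limit law.

Now fix $b$ close to $I$, with polar decomposition $b=a\Omega$. Under $\theta_0$, the data $(Z,X(b))$ follow the enlarged model at $(\theta_0,a)$, with rotated loadings. By Theorem 1 and the remark after Lemma 1, $\theta^*(b)\xrightarrow{p}\theta_0$.

The second derivative of $\theta^*(\cdot)$ is bounded by Lemma 5. Since its pointwise limit is constant, its first derivative at $I$ is $o_p(1)$. Hence $\theta^*(\hat b)-\theta^*(I)=o_p(T^{-1/2})$. ∎

*Proof of Theorem 4.* i) Using $\hat\beta$ instead of $\beta$ changes the filtered matrix $A^{-1}X$ by $o_p(1)$ in norm. Lemma 5 gives the claim for $\hat\theta$.

When $c<1$, the smallest singular value of this matrix is of order $\sqrt T$ w.h.p. The basis $O$ of the perturbed row space can therefore be chosen within $o_p(T^{-1/2})$ of the original one. Then $\mathcal W^{1/2}O'$ changes by $o_p(1)$, and Lemma 5 gives the claim for $\theta^*$.

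ii) Rescaling the rows removes $A$, so we take $A=I_n$. As in part i), we may treat $\beta$ as known. Let $x_i$ be the norm of the $i$-th row of $X$, and let $X^s$ be the rescaled matrix. Put $\delta_i=x_i/\sqrt T-1$. Then
$$X=(I+\operatorname{diag}\delta)X^s,\qquad\max_i\delta_i^2=O_p(T^{-1}\log T).$$
By Lemma 5, for each coordinate of $\theta$,
$$\sqrt T\{\hat\theta(X)-\hat\theta(X^s)\}=\sum_i\gamma_i(X^s)(x_i-\sqrt T)+o_p(1). \tag{19}$$
Here $\gamma_i$ is the derivative of the estimator with respect to the scale of row $i$. Applying Lemma 5 to diagonal sign matrices gives
$$\sum_i|\gamma_i(X^s)|=O_p(1),\qquad\sum_i|\gamma_i(X^s)-\gamma_i(X)|=o_p(1).$$

We next show that $\sum\gamma_i(X)^2\xrightarrow{p}0$. The derivative of $\varphi_T$ in a direction $\dot X$ is $2T^{-1}\langle(0,\dot X'V_R),\mathbf Wy_{V_R}\rangle$. By implicit differentiation, $\gamma_i(X)$ is a finite sum of inner products of the $i$-th rows of two matrices of bounded Frobenius norm. In each term, one matrix is $V_R$ or a derivative of $V_R$ in $(\theta,R,P)$.

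Such a matrix has the form $LR_1+L_\perp U_1$, where $R_1$ and $U_1$ are bounded and the law of $U_1$ is invariant under left rotations. Its largest row norm therefore tends to zero, which proves the claim.

Finally, condition on $(Z,F,X^s)$. The $x_i$ are then independent, with densities proportional to $x^{T-1}\exp(-x^2/2+\mu_ix)$ on $x>0$. Here $\mu_i=\langle X_i^s,FL_i\rangle/\sqrt T$, where $X^s_i$ and $L_i$ are the $i$-th rows. The condition on the loadings gives
$$\max_i|\mu_i|=O_p\big(\sqrt T\max_i|L_i|^2+\sqrt{\log T}\max_i|L_i|\big)=o_p(1).$$

The log densities have second derivative at most $-1$, so the variances are at most one. The derivative of each mean in $\mu_i$ is the variance, and hence each mean is $\sqrt T+O(|\mu_i|+T^{-1/2})$. The conditional mean and variance of the sum in (19) are therefore $o_p(1)$. ∎
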